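\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\tp}{\widetilde{\mathbf{p}}}
\newcommand{\pz}{\mathbf{p}_0(\mathbf{Z})}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\TV}{\mathrm{TV}}

\title{In-Context Learning Without Attention:\\ The Two-Moment Barrier and Its Task Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
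\maketitle

\begin{abstract}
Multilayer perceptrons (MLPs) match the known risk bounds of transformers for in-context learning (ICL) when the context length $N$ is fixed and the number $T$ of pretraining tasks grows. We determine what they can learn when $N$ grows as well. Our results cover every learner that is invariant under rotations of the flattened context, including MLPs of any width and depth trained by stochastic gradient descent from a Gaussian initialization. For every task distribution satisfying a mild continuity condition, the prediction of such a learner can be simulated from the query and the \emph{first two empirical moments} of the context, with total variation error $\sqrt{T/N}$ up to logarithmic factors. This gives a threshold at $T\approx N$, sharp up to logarithmic factors. Below it, a consistent invariant learner exists if and only if two moments of a task determine its class probabilities. Above it, MLPs can be consistent for every task distribution, whereas transformers need only $T\to\infty$. On an explicit family, the minimax risk of invariant learners is $\min\{1,N/T\}$ and a transformer attains $1/T$, again up to logarithmic factors. The main technical tool is a self-improving bound on the Efron--Stein components of arbitrary functions of a Gram matrix.
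\end{abstract}

\section{Introduction}

A pretrained model performs \emph{in-context learning} (ICL) when it labels a query using the examples in its prompt, with its weights held fixed \citep{brown,garg}. Two sample sizes govern its accuracy: the number $T$ of pretraining tasks and the number $N$ of examples per prompt. The evidence on whether ICL requires attention points in both directions. \citet{tong} found that MLPs acting on the flattened prompt learn in context. \citet{liu} formulated multiclass ICL as nonparametric conditional probability estimation and, for fixed $N$, proved risk bounds with the same exponent in $T$ for MLPs and transformers. On the other hand, \citet{abedsoltan} observed that MLPs fail to benefit from longer contexts, and asked what mechanism separates the two architectures.

A theory of this difference faces two obstacles.

First, MLPs are universal approximators, and rates at fixed $N$ hide the dependence on $N$ in their constants. A lower bound for networks of unrestricted size must therefore use a property of their training. The natural one is rotation invariance: gradient descent on a dense layer is not told which input coordinates form an example.

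Second, lower bounds from invariance usually rely on an input law that shares the symmetry, or on a specially designed instance. A context has one-hot labels and non-Gaussian covariates, and its examples are dependent through the task. An invariant learner can exploit this structure. In fact, the expected conclusion that $T$ must exceed the input dimension is false. For logistic tasks, we construct an invariant learner that is consistent however slowly $T$ grows with $N$.

We identify which structure can be exploited. Our contributions are as follows.
\begin{enumerate}
\item \emph{A two-moment theorem.} If $T$ is smaller than $N$ by a polylogarithmic factor, every invariant learner can be simulated from the query and the first two empirical moments of the context (Theorem~\ref{thm:main}). These are the statistics on which linear attention operates. The theorem holds for every regular task distribution, with no restriction on network size or training time.
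\item \emph{A threshold and a scaling law.} We characterize the task distributions that invariant learners can learn below $T\approx N$, and show that the restriction disappears above this threshold (Theorem~\ref{thm:threshold}). For $T\gg N$, we exhibit a family on which invariance still multiplies the required number of tasks by $N$, up to logarithmic factors (Theorem~\ref{thm:law}).
\item \emph{A method for large Gram matrices.} An invariant learner observes a Gram matrix of size $T+1$. In our range of $T$, this matrix is far from Gaussian. We control all bounded functions of it by an induction that swaps examples between positions (Proposition~\ref{prop:ES}).
\end{enumerate}

\section{Related Work}

\subsection{Statistical Theory of ICL}
For nonparametric regression, pretrained transformers attain the minimax rate in $N$ \citep{kim,ching}. For $\beta$-H\"older tasks in dimension $p$, \citet{ching} need only $T\asymp N^{2\beta/(2\beta+p)}\log^3N$ tasks. Thus transformers can already be optimal well inside the regime $T\ll N$. \citet{wakayama} analyze the uniform-attention transformers that we use for comparison. \citet{abedsoltan} show that an attention-type feature map is consistent as $N\to\infty$; their negative finding for MLPs is experimental. The results of \citet{kratsios} and \citet{liu} for MLPs are approximation theorems and upper bounds.

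\subsection{Lower Bounds for Fully Connected Networks}
Rotation invariance was used for sample complexity lower bounds by \citet{ng}, and was developed by \citet{li} and \citet{abbe}. The closest result for sequences is due to \citet{mousavi}, who show that feedforward networks need a number of samples linear in the sequence length for a retrieval problem with Gaussian tokens. \citet{fu} compare attention and MLPs in random-feature models. We take the invariance principle from this literature. Our theorem applies to general task distributions and describes the information that an invariant learner retains.

\subsection{Gram Matrices}
For $T$ vectors with $N$ i.i.d.\ log-concave coordinates, the off-diagonal part of the Gram matrix is close to Gaussian in total variation if and only if $N\gg T^3$, up to logarithmic factors \citep{bubeck}. We need $T$ up to nearly $N$, with some discrete coordinates. Our proof uses several classical ideas: the decomposition of \citet{efron} together with symmetry, as in \citet{dembo}; splitting off a smooth component, as in \citet{bally}; the comparison of spherical and Gaussian projections \citep{diaconis}; and Lindeberg replacement for exchangeable variables \citep{chatterjee}.

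\section{Preliminaries}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\mathcal S^K$ be the probability simplex in $\R^K$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|X\|_2=(\E\|X\|^2)^{1/2}$, $\cL(X)$ for the law of $X$, and $\TV$ for total variation distance. The covariate dimension $p$ and the number of classes $K$ are fixed, and $m=p+K$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$ and the parameter $\kappa$ of Assumption~\ref{ass}.

\subsection{In-Context Learning}
We follow the sampling model of \citet{liu}. A \emph{token} is a pair $z=(x,y)\in[0,1]^p\times\{e_1,\dots,e_K\}\subset\R^m$, and a \emph{task} is a law $P$ on tokens. Its class probabilities are $\eta_P(x)=\E_P[y\mid x]$. An episode is generated by drawing $P$ from a prior $\Pi$ and then drawing $z_1,\dots,z_{N+1}$ independently from $P$. Its \emph{context} is $\mathbf c=(z_1,\dots,z_N)\in\R^{mN}$, its query and label are $(x,y)=z_{N+1}$, and its \emph{prompt} is $\mathbf Z=(\mathbf c,x)$.

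A learner receives $T$ independent episodes, marked by superscripts $t\in[T]$, and the prompt of an independent test episode, written without superscripts. It returns a possibly randomized prediction $\hp\in\mathcal S^K$. With $\pz=\E[y\mid\mathbf Z]$, its \emph{ICL risk} is
\begin{equation}\label{eq:risk}
R(\hp)=\E\|\hp-\pz\|^2=\E\|\hp-y\|^2-\E\|\pz-y\|^2 .
\end{equation}
A sequence of learners is \emph{consistent} if $R(\hp)\to0$. By martingale convergence, $\|\pz-\eta_P(x)\|_2\to0$ as $N\to\infty$. Consistency for growing $N$ therefore means recovering the class probabilities of the test task.

The truncated Kullback--Leibler risk $R_B$ of \citet{bos} and \citet{liu} satisfies $R/4\le R_B\le C_B\sqrt R$ for $B\ge2$, by their comparison with the Hellinger distance. Our lower bounds and consistency statements thus apply to $R_B$ as well.

\subsection{Invariant Learners}
Let $\mathbb O$ be the group of orthogonal maps of $\R^{mN}$ that fix every constant context $(u,\dots,u)$, $u\in\R^m$.

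\begin{definition}[Invariant Learner]
A learner, defined for arbitrary contexts in $\R^{mN}$, is \emph{invariant} if, for every input and every $U\in\mathbb O$, the law of its output is unchanged when all $T+1$ contexts are multiplied by $U$.
\end{definition}

This requirement is weaker than invariance under all rotations of the prompt. An invariant learner may know $\Pi$. It may also use the queries, the pretraining labels and the token means $\bar z=N^{-1}\sum_{i\le N}z_i$ of all episodes in any way.

Consider any network $G_\varphi(W\mathbf c,\bar z,x)$, in which the context enters through a dense matrix $W$. This includes every MLP on the flattened prompt. Initialize $W$ with i.i.d.\ centered Gaussian entries, independently of $\varphi$, and train on any loss of the query labels. Replacing $(\mathbf c,W)$ by $(U\mathbf c,WU^\top)$ preserves the law of the initialization, all outputs and all gradients in $\varphi$. It multiplies the gradient in $W$ by $U^\top$ on the right. By induction on the training steps, the learner is invariant whenever the update of $W$ commutes with this multiplication \citep{ng,li}. Examples are gradient descent and stochastic gradient descent, with or without momentum, weight decay and norm clipping. The remaining parameters $\varphi$ may use any gradient-based optimizer.

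\subsection{Model Classes for the Upper Bounds}
A \emph{pooling transformer} computes
\begin{equation}\label{eq:pool}
\mathbf Z\mapsto G\Big(\frac1N\sum_{i=1}^N\phi(z_i),\,x\Big),
\end{equation}
where $\phi$ and $G$ are ReLU networks. It consists of a tokenwise feed-forward block, one softmax attention head with zero scores over the context, and an MLP head. An \emph{MLP} is a fully connected ReLU network on $\mathbf Z$. In both cases the output is projected onto $\mathcal S^K$. A \emph{least-squares} network minimizes $\sum_t\|\mathbf p(\mathbf Z^t)-y^t\|^2$ over the networks $\mathbf p$ of a given architecture with bounded parameters.

\section{The Two-Moment Theorem}

Let $v$ be the first coordinate vector of $\R^m$, which is a covariate direction. For $\kappa\in(0,1)$, call a law $P$ on $\R^m$ \emph{$\kappa$-regular} if $P\ge\kappa\,\cL(u+\xi v)$ as measures, for some random vector $u$ and an independent $\xi$ uniform on $[-\kappa,\kappa]$.

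\begin{assumption}\label{ass}
There is $\kappa\in(0,1)$ such that $\Pi$-almost every task is $\kappa$-regular.
\end{assumption}

It suffices that the joint density of $x$ and some class be bounded below on some cube, with the bound and the side length uniform over tasks. This holds, for example, when the covariate densities are uniformly bounded below and the functions $\eta_P$ lie in a H\"older ball. Define
\[
\psi(z)=(z,zz^\top),\qquad M(P)=\int\psi\,dP,\qquad \hM=\frac1N\sum_{i=1}^N\psi(z_i).
\]

\begin{theorem}[Two-Moment Theorem]\label{thm:main}
Under Assumption~\ref{ass}, let $N\ge2$, $T\ge1$, and let $\hp$ be an invariant learner. There is a predictor $\tp$, computed from $(\hM,x)$ and from randomness independent of the test episode, such that
\[
\TV\Big(\cL(P,\hM,x,y,\hp),\ \cL(P,\hM,x,y,\tp)\Big)\le\delta_{T,N}:=C\sqrt{\frac TN}\,\log^{33}N .
\]
Consequently,
\begin{equation}\label{eq:lower}
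R(\hp)\ge\Delta_N-2\delta_{T,N},\qquad\text{where }\ \Delta_N=\E\big\|\pz-\E[y\mid\hM,x]\big\|^2 .
\end{equation}
\end{theorem}

The quantity $\Delta_N$ is the risk of the best predictor that sees only the query and two moments of the context. It does not involve $T$ or the network. We state three auxiliary results and then deduce the theorem.

\paragraph{The Gram statistic.}
Consider independent random vectors $a_i^t\in[-1,1]^m$, arranged in rows $i\ge1$ and columns $0\le t\le T$. The entries of each column have a common $\kappa$-regular law, and columns $1,\dots,T$ have mean zero. Column $0$ represents the test context, and we write $w_i=a_i^0$. For a set $I$ of rows, let
\[
S_I=\bigg(\Big(\sum_{i\in I}\langle a_i^s,a_i^t\rangle\Big)_{0\le s<t\le T},\ \Big(\sum_{i\in I}\psi(a_i^t)\Big)_{0\le t\le T}\bigg),\qquad S_n=S_{[n]} .
\]
We call the two parts the pair coordinates and the moment coordinates. For a set $F$ of columns, let $\cE_F$ be the set of pairs $\{s,t\}$ that meet $F$. A vector in $\R^{\cE_F}$ is added to $S_I$ in those pair coordinates. Set
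\begin{equation}\label{eq:par}
L=\lceil\log N\rceil,\quad b=\Big\lfloor\frac N{L^2}\Big\rfloor,\quad \lambda=\frac{\sqrt N}{L^9},\quad \theta=e^{-L^4},\quad \Lambda=\frac{L^{11}}{\sqrt N},\quad \gamma=\Lambda\sqrt T .
\end{equation}
In the rest of this section and in Appendices~\ref{app:noise}--\ref{app:one}, we assume that $N\ge C$ and $T\le N/L^{24}$, since otherwise Theorem~\ref{thm:main} is trivial. In particular, $\Lambda\le\gamma\le1/L$.

\begin{lemma}[Gaussian Component]\label{lem:noise}
Let $I$ be a set of $b$ rows and let $t$ be a column. Using only these rows and additional randomness, one can construct a random vector $S^*$ and a standard Gaussian vector $\zeta\in\R^{\cE_{\{t\}}}$ such that
\[
\mathbb P(S_I\ne S^*+\lambda\zeta)\le\theta ,
\]
and $\zeta$ is independent of $\big(S^*,(a_i^s)_{i\in I,\,s\ne t}\big)$.
\end{lemma}

For $\cA\subset[n]\times[T]$, let $\cH_\cA$ be the space of square-integrable functions of $w=(w_1,\dots,w_n)$ and $(a_i^t)_{(i,t)\in\cA}$ that integrate to zero over each single variable $a_i^t$ with $(i,t)\in\cA$. These spaces are orthogonal and span $L^2$. This is the Efron--Stein decomposition conditionally on $w$. Let $f_\cA$ be the projection of $f(S_n)$ onto $\cH_\cA$. Permuting rows preserves both $S_n$ and the law of the array. Bessel's inequality therefore gives
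\begin{equation}\label{eq:sym}
\|f_\cA\|_2\le\binom nr^{-1/2}\|f(S_n)\|_2\qquad\text{if $\cA$ meets exactly $r$ rows.}
\end{equation}
For a set within one row, this bound has order $n^{-1/2}$. The key step improves it to nearly $n^{-1}$ as soon as the set has three elements.

\begin{proposition}[Components of Order Three and Higher]\label{prop:ES}
Let $N/3\le n\le N$ and $3\le|\cA|\le4L+12$. Every bounded measurable $f$ satisfies
\[
\|f_\cA\|_2\le13\Lambda^2\|f(S_n)\|_2+e^{-L^4/3}\|f\|_\infty .
\]
\end{proposition}

For $u\in[-1,1]^m$, define $\delta(u)\in\R^{\cE_{\{0\}}}$ by $\delta(u)_{\{0,t\}}=\langle u-w_1,a_1^t\rangle$. Adding $\delta(u)$ to $S_n$ replaces $w_1$ by $u$ in the pair coordinates and leaves the moment coordinates unchanged.

\begin{proposition}[Replacing One Token]\label{prop:one}
Let $N/2\le n\le N$ and $|f|\le1$. Let $\rho$ be a difference of two probability measures on $[-1,1]^m$ that depends measurably on $w_1$ and $\sum_{i\le n}\psi(w_i)$. Then
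\[
\Big|\E\int f\big(S_n+\delta(u)\big)\,\rho(du)\Big|\le C\gamma\Lambda\Big(\Lambda+\Big\|\int\psi\,d\rho\Big\|_2\Big).
\]
\end{proposition}

These three results are proved in Appendices~\ref{app:noise}, \ref{app:ES} and \ref{app:one}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the pretraining tasks and on the pretraining queries and labels. Let $\mu_t$ be the mean of task $t$, and put $a_i^t=z_i^t-\mu_t$. For a token sequence $w$ of length $N$, let $V(w)$ be the statistic $S_N$ formed with column $0$ equal to $w$, with the moment coordinates of column $0$ deleted.

\textbf{Step 1. The simulator.}
Two tuples of contexts with the same token means and the same Gram matrix differ by an element of $\mathbb O$. Gram--Schmidt orthogonalization selects a representative measurably. The token means and the Gram matrix are functions of $(\hM,V(\mathbf c))$. For example,
\[
\langle\mathbf c,\mathbf c^t\rangle=\sum_i\langle z_i,a_i^t\rangle+N\langle\bar z,\mu_t\rangle .
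\]
Hence $\hp$ is drawn from a Markov kernel $\mathsf K(\hM,V(\mathbf c),x)$. Extend this kernel arbitrarily to all arguments.

Given $\hM$, draw a task $Q$ from the conditional law of $P$ given $\hM$. Then draw $\mathbf c'=(z_1',\dots,z_N')$ from $Q^{\otimes N}$, and draw $\tp$ from $\mathsf K(\hM,V(\mathbf c'),x)$. Given $P$, the pair $(x,y)$ is independent of all contexts. It therefore suffices to bound
\begin{equation}\label{eq:goal}
\E f(P,\hM,V(\mathbf c))-\E f(P,\hM,V(\mathbf c'))\qquad\text{for }|f|\le1 .
\end{equation}

\textbf{Step 2. Telescoping.}
Let
\[
g_k(u)=f\big(P,\hM,V(z_1',\dots,z_{k-1}',u,z_{k+1},\dots,z_N)\big).
\]
Then \eqref{eq:goal} equals $\sum_{k\le N}\E[g_k(z_k)-g_k(z_k')]$. Permuting $z_1,\dots,z_k$ changes neither $g_k$ nor the joint law of the variables. Moreover, $z_k'$ is independent of $g_k$ given $Q$. The $k$th term is thus
\[
\E\int g_k\,d\rho_k,\qquad\text{where }\ \rho_k=\frac1k\sum_{i\le k}\delta_{z_i}-Q .
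\]
Since $(Q,\hM)$ has the same law as $(P,\hM)$,
\[
\Big\|\int\psi\,d\rho_k\Big\|_2\le\Big\|\frac1k\sum_{i\le k}\psi(z_i)-M(P)\Big\|_2+2\|M(P)-\hM\|_2\le\frac C{\sqrt k}.
\]

\textbf{Step 3. One term.}
Suppose that $k\le N/2$. Represent $(Q,\mathbf c')$ as a function of $\hM$ and an independent random seed. Condition on the seed, on $P$, and on all $z_i$ and $a_i^t$ with $i<k$. Rows $k,\dots,N$, with the $z_i$ in column $0$, form an array as above, and $\hM$, $Q$ and $\mathbf c'$ are functions of $\sum_{i\ge k}\psi(z_i)$. So $g_k$ and $\rho_k$ have the form required by Proposition~\ref{prop:one}, with row $k$ listed first.

Suppose that $k>N/2$. Condition on $P$, $Q$, $\mathbf c$, and all $a_i^t$ with $i>k$. Now Proposition~\ref{prop:one} applies to rows $k,k-1,\dots,1$, with the $z_i'$ in column $0$ and a constant measure $\rho_k$.

In both cases, Jensen's inequality bounds the $k$th term by $C\gamma\Lambda(\Lambda+k^{-1/2})$. The sum over $k$ is at most
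\[
C\gamma\big(N\Lambda^2+\sqrt N\Lambda\big)\le CL^{33}\sqrt{T/N}.
\]

Finally, the loss $\|\hp-y\|^2$ lies in $[0,2]$, and $\E\|\tp-y\|^2\ge\E\|\E[y\mid\hM,x]-y\|^2$. Together with \eqref{eq:risk}, this gives \eqref{eq:lower}.
\end{proof}

\section{The Task Threshold for In-Context Learning Without Attention}

We now show that both the number of moments and the range of $T$ in Theorem~\ref{thm:main} are the right ones.

\begin{definition}[Moment-Determined Prior]
The prior $\Pi$ is \emph{moment-determined} if $\eta_P(x)$ is almost surely equal to a measurable function of $(M(P),x)$.
\end{definition}

With a common covariate law, every prior on multinomial logistic models is moment-determined, because the population likelihood equations involve the labels only through $\E_Py$ and $\E_P[yx^\top]$. In contrast, expand $\eta_P$ in polynomials orthonormal for the common covariate law. Then $M(P)$ depends only on the coefficients of degree at most one. The prior is not moment-determined if any higher coefficient remains random given these.

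\begin{theorem}[Task Threshold]\label{thm:threshold}
Suppose that Assumption~\ref{ass} holds and that $x$ has a Lebesgue density under $\Pi$-almost every task. Let $N\to\infty$ and $T=T_N\to\infty$.
\begin{enumerate}
\item[(i)] There is a consistent sequence of least-squares pooling transformers.
\item[(ii)] If $T/(N\log N)\to\infty$, there is a consistent sequence of invariant least-squares MLPs.
\item[(iii)] If $T=o(N/\log^{66}N)$, there is a consistent sequence of invariant learners if and only if $\Pi$ is moment-determined.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:threshold}. Parts (i) and (ii) follow from standard arguments and serve as benchmarks. The learner in part (iii) estimates the token covariance with a quadratic kernel on contexts. It needs no relation between $T$ and $N$.

The cost of invariance persists above the threshold, because rare tasks must themselves appear about $N$ times. Let $p=1$, $K=2$ and $g(x)=|4x-2|-1$. Under $P_\pm$, let $x$ be uniform on $[0,1]$ and let class $1$ have conditional probability $\frac12\pm\frac14g(x)$. Let $P_\circ$ be the point mass at $(0,e_1)$. For $q\in[0,1]$, define
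\[
\Pi_q=(1-q)\,\delta_{P_\circ}+\tfrac q2\,\delta_{P_+}+\tfrac q2\,\delta_{P_-},
\]
and write $R_q$ for the ICL risk under $\Pi_q$.

\begin{theorem}[Scaling Law]\label{thm:law}
There are absolute constants $c,C>0$ such that, for $N\ge C$ and $2\le T\le e^{cN}$,
\[
c\min\Big\{1,\frac{N}{T\log^{67}N}\Big\}\le\inf_{\hp\ \mathrm{invariant}}\ \sup_{q}R_q(\hp)\le C\min\Big\{1,\frac{N\log^2(NT)}T\Big\}.
\]
The upper bound is attained by a least-squares MLP. A least-squares pooling transformer of fixed size satisfies $\sup_qR_q(\hp)\le C(\log T)/T$.
\end{theorem}

The proof is given in Appendix~\ref{app:law}. On this family, and up to logarithmic factors, a small risk $\varepsilon$ costs an invariant learner $N/\varepsilon$ tasks and a transformer at most $1/\varepsilon$ tasks. The two bounds have the same exponent in $T$. A comparison at fixed $N$, such as that of \citet{liu}, cannot detect the gap.

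\section{Discussions}

Below the threshold $T\approx N$, a network that reads its context through a rotation-invariant dense layer is limited to two moments of the examples. A nonlinear tokenwise layer followed by attention has no such limit. On moment-determined benchmarks, such as logistic tasks, invariance is no obstacle to consistency. Nonparametric tasks are therefore the natural place to look for a statistical advantage of transformers.

The results have several limits. They do not cover training that uses the coordinates of the context, such as Adam on the first layer, entrywise sparsity constraints as in \citet{liu}, permutation augmentation, or losses on prefixes of the prompt. The upper bounds concern empirical risk minimizers and an explicit kernel estimator, and we do not claim that gradient descent finds them. The constants depend on the token dimension. Finally, the logarithmic exponents are large and have not been optimized. It remains open whether Theorem~\ref{thm:main} holds with $\delta_{T,N}=C\sqrt{T/N}$.

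\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Call a law \emph{smooth} if it is the convolution of some law with $\cL(\lambda\zeta)$. Mixtures of smooth laws are smooth, and so is the convolution of a smooth law with any law. Let $\mathcal O$ denote the entries in rows $I$ outside column $t$. Choose $L^5$ disjoint subsets of $I$, each of size $n_1=\lfloor b/L^5\rfloor$.

\medskip\noindent\emph{Claim.} For each such subset $I'$, the law of $S_{I'}$ given $\mathcal O$ is within expected total variation distance $e^{-L^5}$ of a mixture that gives weight $1/2$ to a smooth law.

\medskip
The subsets contribute independently given $\mathcal O$. By the claim, the law of $S_I$ given $\mathcal O$ is within expected distance $L^5e^{-L^5}+2^{-L^5}\le\theta$ of a smooth law. A maximal coupling given $\mathcal O$ then proves the lemma. To prove the claim, put
\[
\sigma=L^{-3},\qquad \nu=\lfloor\sigma n_1/4\rfloor\asymp N/L^{10},\qquad\text{so that }\ \nu/T\ge cL^{14}.
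\]

\textbf{Step 1. Gaussian entries.}
Let $\xi$ be standard normal conditioned on $|\xi|\le\kappa/\sigma$. The density of $\sigma\xi$ is at most $1/(2\sigma)$. By regularity, each entry of column $t$ can therefore be generated so that, with probability $\sigma$, it equals $u_i+\sigma\xi_iv$. Here $\xi_i$ is a copy of $\xi$ independent of $u_i$.

Outside an event of probability $e^{-c\nu}$, at least $\nu+m+1$ rows of $I'$ have this form. Select the first $\nu+m+1$ of them. Replace their $\xi_i$ by untruncated standard normal variables, at a total variation cost of at most $2Ne^{-\kappa^2L^6/2}$. From now on, $\xi$ denotes the resulting Gaussian vector.

\textbf{Step 2. Fixing the moments.}
Choose, as a function of the $u_i$, a $\nu$-dimensional subspace
\[
H\subset\Big\{\xi:\ \sum_i\xi_i=0,\ \sum_i\xi_iu_i=0\Big\}.
\]
Let $\mathsf P_H$ be the projection onto $H$, and put $r=\|\mathsf P_H\xi\|$. The sum $\sum_i\psi(u_i+\sigma\xi_iv)$ depends on $\mathsf P_H\xi$ only through $r$. Thus, conditionally on everything except the direction of $\mathsf P_H\xi$, the statistic $S_{I'}$ is a constant plus the vector
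\[
\sigma\mathbf B\mathsf P_H\xi\in\R^{\cE_{\{t\}}},\qquad\text{where }\ \mathbf B_{si}=\langle a_i^s,v\rangle\quad(s\ne t,\ i\text{ selected}).
\]

\textbf{Step 3. Nondegeneracy.}
Given the variables that generate column $t$, the entries of $\mathbf B$ are independent and bounded. Their variances are at least $\kappa^3/3$ by regularity. Let $\mathbf B_0$ be obtained by centering and standardizing the entries. Their laws depend only on $s$, and $H$ is orthogonal to the constant vector. Hence $\mathbf B\mathsf P_H=\mathbf D\mathbf B_0\mathsf P_H$ for a diagonal matrix $\mathbf D\succeq cI$.

For a unit vector $\alpha\in\R^T$, the coordinates of $\mathbf B_0^\top\alpha$ are independent, standardized and uniformly sub-Gaussian. The Hanson--Wright inequality \citep{rudelson} gives
\[
\mathbb P\big(\big|\|\mathsf P_H\mathbf B_0^\top\alpha\|^2-\nu\big|>\nu/4\big)\le2e^{-c\nu}.
\]
A union bound over a $1/4$-net of size $9^T$ yields $\mathbf B_0\mathsf P_H\mathbf B_0^\top\succeq(\nu/2)I$ with probability at least $1-e^{-c\nu}$. Thus, outside an event of probability $Ce^{-c\nu}$,
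\[
\Gamma:=\mathbf B\mathsf P_H\mathbf B^\top\succeq c\nu I\qquad\text{and}\qquad r^2\ge\nu/2 .
\]

\textbf{Step 4. Minorization.}
Under the conditioning of Step 2, $\sigma\mathbf B\mathsf P_H\xi$ has the law of $\sigma r\nu^{-1/2}\Gamma^{1/2}X$. Here $X$ consists of the first $T$ coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in $\R^\nu$. Its density is proportional to $(1-\|x\|^2/\nu)_+^{(\nu-T-2)/2}$. Write the ratio of this density to the standard Gaussian density as $e^{\chi(\|x\|^2)}$. Then
\[
\chi'(s)=\frac{T+2-s}{2(\nu-s)},\qquad 0\le s<\nu .
\]
So $\chi$ is maximal at $T+2$. Its maximum is nonnegative, because both densities integrate to one. It follows that the ratio is at least $e^{-1/2}$ on
\[
\Omega=\big\{x:\ \big|\|x\|^2-T-2\big|\le\sqrt\nu\big\}.
\]
The Gaussian measure of $\Omega^c$ is at most $2\exp(-c\min\{\nu/T,\sqrt\nu\})\le e^{-L^6}$. Therefore $\cL(X)$ is within distance $e^{-L^6}$ of a mixture that gives weight $1/2$ to the standard Gaussian law.

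On that component, the noise is Gaussian with covariance
\[
\sigma^2r^2\Gamma/\nu\succeq c\sigma^2\nu I\succeq cNL^{-16}I\succeq\lambda^2I,
\]
so its law is smooth. The errors in Steps 1--4 sum to at most $e^{-L^5}$. Averaging over all the conditioning other than $\mathcal O$ proves the claim. \qed

\section{Proof of Proposition~\ref{prop:ES}}\label{app:ES}

Say that $\mathsf H(n,k,\epsilon,\vartheta)$ holds if
\[
\|f_\cA\|_2\le\epsilon\|f(S_n)\|_2+\vartheta\|f\|_\infty
\]
for all bounded measurable $f$ and all $\cA\subset[n]\times[T]$ with $3\le|\cA|\le k$. We show that this property improves when rows are added.

\subsection{A Supporting Lemma}

Let $N/4\le n\le N$ and $A\subset[T]$, and let $F\subset A\cup\{0\}$ have at most three elements. Let $\zeta\in\R^{\cE_F}$ be standard Gaussian and independent of the array, and put $\tS=S_n+\lambda\zeta$.

A \emph{word} of length $j$ is a sequence $\omega=(\omega_1,\dots,\omega_j)\in\cE_F^j$. For $\delta\in\R^{\cE_F}$, put $\delta_\omega=\prod_l\delta_{\omega_l}$. Define the Hermite polynomials $H_\omega$, symmetric in the letters of $\omega$, by
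\[
e^{\langle\zeta,\delta\rangle-\|\delta\|^2/2}=\sum_{j\ge0}\frac1{j!}\sum_{\omega\in\cE_F^j}H_\omega(\zeta)\,\delta_\omega .
\]
For bounded $f$, let $\phi_\omega(s)=\E[f(s+\lambda\zeta)H_\omega(\zeta)]$. A Gaussian change of measure gives
\begin{equation}\label{eq:hermite}
\E f(s+\lambda\zeta+\delta)=\sum_{j\ge0}\frac1{j!\,\lambda^j}\sum_{\omega\in\cE_F^j}\delta_\omega\,\phi_\omega(s).
\end{equation}
The Bessel and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bessel}
\sum_{\omega\in\cE_F^j}\|\phi_\omega(S_n)\|_2^2\le j!\,\|f(\tS)\|_2^2,\qquad \|\phi_\omega\|_\infty\le\sqrt{j!}\,\|f\|_\infty .
\end{equation}

Call a column \emph{free} if it is not in $A\cup\{0\}$. Each letter of a word contains at most one free column. Let $d(\omega)$ be the number of distinct free columns in $\omega$, and let $\ell(\omega)$ be the number of those that occur exactly once. A family $(D_\omega)$ of random variables, indexed by nonempty words, is \emph{admissible} if:
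\begin{itemize}
\item $|D_\omega|\le C_0^j$ for words of length $j$, where $C_0$ depends only on $m$;
\item $D_\omega$ depends only on $w$ and on rows $1,\dots,4$ of the columns occurring in $\omega$;
\item $D_\omega$ integrates to zero over each free column that occurs exactly once in $\omega$.
\end{itemize}

\begin{lemma}\label{lem:exp}
Suppose that $|A|\le k\le L^3$ and that $\mathsf H(n,k+4L+12,\epsilon,\vartheta)$ holds. Let $h\in\cH_{\{1\}\times A}$, let $(D_\omega)$ be admissible, and set
\[
E_j=\frac1{j!\,\lambda^j}\sum_{\omega\in\cE_F^j}\big|\E[hD_\omega\phi_\omega(S_n)]\big| .
\]
Put $\beta_0=1$, $\beta_1=\beta_2=\Lambda$, and $\beta_\ell=\epsilon$ for $\ell\ge3$. For $1\le j\le L$,
\begin{equation}\label{eq:Ej}
E_j\le\|h\|_2\Big(\max_{\omega\in\cE_F^j:\,D_\omega\not\equiv0}\Lambda^{j-d(\omega)}\gamma^{d(\omega)}\beta_{\ell(\omega)}\,\|f(\tS)\|_2+N^j\vartheta\|f\|_\infty\Big).
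\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
\sum_{j\ge3}E_j\le\|h\|_2\Big((3\gamma\Lambda^2+2\gamma^3\epsilon)\|f(\tS)\|_2+2N^L\vartheta\|f\|_\infty\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a word $\omega$ of length $j\le L$. Let $\mathcal T$ be the set of positions in rows $1,\dots,4$ of the nonzero columns occurring in $\omega$. Then $|\mathcal T|\le4(j+3)$. The function $hD_\omega$ has components only in spaces $\cH_{\cA'}$ with
\[
(\{1\}\times A)\setminus\mathcal T\ \subset\ \cA'\ \subset\ (\{1\}\times A)\cup\mathcal T .
\]
There are at most $2^{4(j+3)}$ such sets, each of size at most $k+4L+12$. By admissibility, a set carrying a nonzero component meets each of the $\ell(\omega)$ free columns that occur once.

Pair each component with the corresponding component of $\phi_\omega(S_n)$. Use the trivial bound if $\ell(\omega)=0$, inequality \eqref{eq:sym} if $\ell(\omega)\in\{1,2\}$, and the hypothesis $\mathsf H$ if $\ell(\omega)\ge3$. This gives
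\begin{equation}\label{eq:oneword}
|\E[hD_\omega\phi_\omega(S_n)]|\le C^j\|h\|_2\big(\beta_{\ell(\omega)}\|\phi_\omega(S_n)\|_2+\vartheta\|\phi_\omega\|_\infty\big).
\end{equation}

At most $T^d(6L^3)^j$ words have $d(\omega)=d$. Indeed, once the $d$ free columns are chosen, each letter has at most $3(k+1+j)\le6L^3$ possible values. By \eqref{eq:bessel}, the sum of $\|\phi_\omega(S_n)\|_2$ over these words is at most
\[
T^{d/2}(6L^3)^{j/2}\sqrt{j!}\,\|f(\tS)\|_2 .
\]
Sum \eqref{eq:oneword} separately over the at most $(j+1)^2$ values of $(d,\ell)$. Since $CL^{3/2}/\lambda\le\Lambda$ and $\Lambda^jT^{d/2}=\Lambda^{j-d}\gamma^d$, we obtain the first term of \eqref{eq:Ej}. The second term follows from $|\cE_F|\le3T$ and $CT/\lambda\le N$.

Now let $3\le j\le L$. If $\ell=0$, then $2d\le j$, and so $j-d\ge2$. If $\ell\in\{1,2\}$, then $d\le j-1$, since $d=j$ would force $\ell=j$. As $\Lambda\le\gamma$, the maximum in \eqref{eq:Ej} is at most $\Lambda^2\gamma^{j-2}+\epsilon\gamma^j$.

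For $j>L$, inequality \eqref{eq:bessel} alone gives $E_j\le\gamma^j\|h\|_2\|f(\tS)\|_2$. Finally, $\sum_{j>L}\gamma^j\le2\gamma L^{-L}\le\gamma\Lambda^2$. Summing over $j$ proves \eqref{eq:tail}.
\end{proof}

We will apply the lemma with $\tS=S_n+S^*+\lambda\zeta$, where $S^*$, $h$ and $D_\omega$ may depend on an auxiliary variable independent of the first $n$ rows and of $\zeta$. The bounds remain valid, by conditioning on that variable and then using the Cauchy--Schwarz inequality.

\subsection{The Induction}

We prove that, for $N/4\le n\le N-3b$, $k\le L^3$ and $\epsilon\le1$,
\begin{equation}\label{eq:step}
\mathsf H(n,\ k+4L+12,\ \epsilon,\ \vartheta)\ \Longrightarrow\ \mathsf H\big(n+3b,\ k,\ 9\Lambda^2+\epsilon/4,\ 3N^L\vartheta+C\sqrt\theta\big).
\end{equation}
Write $S=S_{n+3b}$, and let $3\le|\cA|\le k$. If $\cA$ meets two or more rows, \eqref{eq:sym} already gives $\|f_\cA\|_2\le\Lambda^2\|f(S)\|_2$. We may therefore assume that $\cA=\{1\}\times A$. It suffices to bound $|\E[hf(S)]|$ for $h\in\cH_\cA$ with $\|h\|_2=1$.

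\textbf{Step 1. Three swaps.}
Choose three distinct columns $F=\{t_1,t_2,t_3\}\subset A$. For $J\subset[3]$, let $\tau_J$ exchange $a_1^{t_l}$ and $a_{l+1}^{t_l}$ for each $l\in J$. This is a measure-preserving involution of the array. If $J\ne\emptyset$, then $h\circ\tau_J\in\cH_{\cA'}$ for a set $\cA'$ that meets between two and four rows. By \eqref{eq:sym},
\[
|\E[h\,f(S\circ\tau_J)]|=|\E[(h\circ\tau_J)f(S)]|\le\Lambda^2\|f(S)\|_2 .
\]
The swaps preserve the moment coordinates. Hence $S\circ\tau_J=S+\delta^J$, where $\delta^J\in\R^{\cE_F}$ depends only on rows $1,\dots,4$. Consequently,
\begin{equation}\label{eq:swap}
|\E[hf(S)]|\le\Big|\sum_{J\subset[3]}(-1)^{|J|}\E[hf(S+\delta^J)]\Big|+7\Lambda^2\|f(S)\|_2 .
\end{equation}

\textbf{Step 2. The coefficients.}
Put $D_\omega=\sum_J(-1)^{|J|}\delta^J_\omega$. Each coordinate of $\delta^J$ is bounded by a constant and depends only on its own two columns. For $s\notin F$,
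\[
\delta^J_{\{t_l,s\}}=\mathbf 1\{l\in J\}\,\big\langle a_{l+1}^{t_l}-a_1^{t_l},\ a_1^s-a_{l+1}^s\big\rangle,
\]
which integrates to zero over column $s$. Thus $(D_\omega)$ is admissible.

If some $t_l$ does not occur in $\omega$, then $\delta^J_\omega$ does not depend on whether $l\in J$, and $D_\omega=0$. Words of length zero or one therefore do not contribute. A contributing word of length two has a letter contained in $F$, so $(d,\ell)$ is $(0,0)$ or $(1,1)$. For $j=2$, the maximum in \eqref{eq:Ej} is thus at most $\Lambda^2$.

\textbf{Step 3. Smoothing.}
Divide the last $3b$ rows into three blocks of size $b$, and apply Lemma~\ref{lem:noise} to block $l$ with column $t_l$. The sum of the three independent Gaussian vectors has covariance at least the identity on $\R^{\cE_F}$. After absorbing the excess into $S^*$, we obtain
\[
\tS=S_n+S^*+\lambda\zeta,\qquad \mathbb P(\tS\ne S)\le3\theta .
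\]
Here the first $n$ rows, the standard Gaussian vector $\zeta\in\R^{\cE_F}$, and the auxiliary variable $(S^*,(w_i)_{i>n})$ are independent.

By the Cauchy--Schwarz inequality, replacing $S$ by $\tS$ changes the alternating sum in \eqref{eq:swap} by at most $C\sqrt\theta\|f\|_\infty$. The same holds for $\|f(S)\|_2$. After this replacement, \eqref{eq:hermite}, Step 2 and Lemma~\ref{lem:exp} bound the alternating sum by
\[
\sum_{j\ge2}E_j\le(\Lambda^2+3\gamma\Lambda^2+2\gamma^3\epsilon)\|f(\tS)\|_2+3N^L\vartheta\|f\|_\infty .
\]
Since $\gamma\le1/L$, this proves \eqref{eq:step}.

\textbf{Step 4. Iteration.}
Let $n\ge N/3$. Then $n-3bL\ge N/4$ and $(L+1)(4L+12)\le L^3$. The property
\[
\mathsf H\big(n-3bL,\ (L+1)(4L+12),\ 1,\ 0\big)
\]
is trivial. Applying \eqref{eq:step} $L$ times gives $\mathsf H(n,4L+12,\epsilon,\vartheta)$ with
\[
\epsilon\le12\Lambda^2+4^{-L}\le13\Lambda^2,\qquad \vartheta\le CL(3N^L)^L\sqrt\theta\le e^{-L^4/3}.
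\]
The last inequality uses $N^{L^2}\le e^{L^3}$. \qed

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

Apply Lemma~\ref{lem:noise} to the last $b$ rows with column $0$. Replace $S_n$ by $\tS=S_{n-b}+S^*+\lambda\zeta$, both in $f$ and in the argument of $\rho$, extending $\rho$ arbitrarily where necessary. The left side of the proposition changes by at most $C\theta$, and $\|\int\psi\,d\rho\|_2$ changes by at most $C\sqrt\theta$. Both errors are negligible.

The vector $\zeta$ does not affect the moment coordinates, so $\rho$ is now a function of $(w_i)_{i\le n-b}$ and $S^*$. Expand by \eqref{eq:hermite} and integrate against $\rho$. The term $j=0$ vanishes because $\rho$ has total mass zero. For the other terms we use Lemma~\ref{lem:exp} with $A=\emptyset$, $k=0$ and $F=\{0\}$. Its hypothesis holds by Proposition~\ref{prop:ES}, since $n-b\ge N/3$.

For $j\ge3$, take $h=1$ and $D_\omega=\int\delta(u)_\omega\,\rho(du)$. This family is admissible because each $a_1^t$ with $t\ge1$ has mean zero. By \eqref{eq:tail}, these terms contribute at most $C\gamma\Lambda^2$.

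For $j\in\{1,2\}$, the function $u\mapsto\delta(u)_\omega$ is a polynomial of degree at most two with bounded coefficients. Its constant term integrates to zero. Hence
\[
\int\delta(u)_\omega\,\rho(du)=hD_\omega,\qquad\text{where }\ h=\Big\|\int\psi\,d\rho\Big\|,
\]
and $(D_\omega)$ is admissible; we set $D_\omega=0$ when $h=0$. The possible values of $(j,d,\ell)$ are $(1,1,1)$, $(2,1,0)$ and $(2,2,2)$. In each case $\Lambda^{j-d}\gamma^d\beta_\ell\le\gamma\Lambda$. By \eqref{eq:Ej}, these terms contribute at most $C\gamma\Lambda\|h\|_2$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection{Parts (i) and (ii)}\label{app:erm}

Let $\mathcal F$ be a class of $\mathcal S^K$-valued predictors, and let $\mathcal N$ be its covering number at scale $1/T$ in the supremum norm. The excess squared losses over $\mathbf p_0$ are bounded, and their second moments are at most $8$ times their means. Bernstein's inequality and a union bound over the cover give the usual least-squares inequality \citep[cf.][Chapter 11]{gyorfi}:
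\begin{equation}\label{eq:oracle}
R(\hp)\le C\Big(\inf_{\mathbf p\in\mathcal F}\E\|\mathbf p(\mathbf Z)-\eta_P(x)\|^2+\frac{1+\log\mathcal N}T\Big).
\end{equation}
Here we also used $R(\mathbf p)\le\E\|\mathbf p(\mathbf Z)-\eta_P(x)\|^2$.

Fix ReLU networks $\phi$ and $G$, with $G$ followed by projection onto $\mathcal S^K$. Let $\mathbf p_n$ be the predictor \eqref{eq:pool} computed from the first $n$ tokens only. In the next two statements, constants may depend on $\phi$ and $G$.
\begin{itemize}
\item The predictor $\mathbf p_N$ lies in a class of pooling transformers with a fixed architecture and bounded parameters. The outputs are Lipschitz in the parameters, uniformly in $N$. Hence $\log\mathcal N=O(\log T)$.
\item For $n\le N$, the predictor $\mathbf p_n$ lies in a class of MLPs of fixed depth and width $O(n)$. In this class we bound the Euclidean norm of each first-layer row, and every other parameter, by a constant. There are $O(nN)$ parameters, with a Lipschitz constant polynomial in $N$. Hence $\log\mathcal N=O(nN\log(NT))$.
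\end{itemize}
The second class is closed under $\mathbb O$. Applying one Haar-distributed element of $\mathbb O$ to all contexts before running a fixed least-squares rule therefore gives an invariant least-squares MLP.

Now take a sequence of ReLU networks $\phi_1,\phi_2,\dots$ that is dense in the continuous functions on tokens. The numbers $\int\phi_j\,dP$ determine $P$. Fix $\varepsilon>0$. By martingale convergence and the density of ReLU networks in $L^2$, there are $\phi=(\phi_1,\dots,\phi_J)$ and $G$ such that
\[
\E\Big\|G\Big(\int\phi\,dP,\,x\Big)-\eta_P(x)\Big\|^2<\varepsilon .
\]
By the law of large numbers, $\E\|\mathbf p_n(\mathbf Z)-\eta_P(x)\|^2<\varepsilon$ for all large $n$. Apply \eqref{eq:oracle}, with $n=N$ for the transformer and with one fixed large $n$ for the MLP. Under the respective assumptions on $T$, we get $\limsup R(\hp)\le C\varepsilon$. Letting $\varepsilon$ decrease slowly with $N$ proves (i) and (ii).

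\subsection{Part (iii): Sufficiency}

Let $\mu_P$ and $\Sigma_P$ be the mean and covariance of $P$, and let $\widehat\Sigma$ be the empirical token covariance of the test context. Write $\mathring{\mathbf c}$ for a context with its token mean subtracted from each token. The statistic
\[
\widehat V=\frac1{TN}\sum_{t=1}^T\langle\mathring{\mathbf c},\mathring{\mathbf c}^{\,t}\rangle^2\,(z^t_{N+1}-\bar z^t)(z^t_{N+1}-\bar z^t)^\top
\]
is invariant. We have $\langle\mathring{\mathbf c},\mathring{\mathbf c}^{\,t}\rangle=\sum_i\langle z_i-\bar z,\,z_i^t-\mu_t\rangle$. Given the test episode and the task $P^t$, this is a sum of independent, bounded, centered variables. Its variance is $N\operatorname{tr}(\widehat\Sigma\Sigma_{P^t})$, and its fourth moment is $O(N^2)$.

Replacing $\bar z^t$ by $\mu_t$ in the last two factors of $\widehat V$ costs $O(N^{-1/2})$ in $L^1$. After this replacement, $\widehat V$ is an average of $T$ terms that are i.i.d.\ given the test episode. They have bounded second moments and mean $\mathcal C\widehat\Sigma$, where
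\[
\mathcal CX=\int\operatorname{tr}(X\Sigma_Q)\,\Sigma_Q\,\Pi(dQ).
\]
Hence $\widehat V-\mathcal C\Sigma_P\to0$ in probability whenever $N,T\to\infty$.

The operator $\mathcal C$ is self-adjoint, and $\langle X,\mathcal CX\rangle=\int\operatorname{tr}(X\Sigma_Q)^2\,\Pi(dQ)$. So $\Sigma_P$ is almost surely orthogonal to its kernel. With $\mathcal C^+$ the pseudoinverse, $(\bar z,\mathcal C^+\widehat V)$ is therefore a consistent estimator of $(\mu_P,\Sigma_P)$.

If $\Pi$ is moment-determined, then for each $\varepsilon>0$ there is a continuous $\mathcal S^K$-valued function $G$ with $\E\|G(\mu_P,\Sigma_P,x)-\eta_P(x)\|^2<\varepsilon$. The invariant learner $G(\bar z,\mathcal C^+\widehat V,x)$ has limiting risk at most $\varepsilon$. Let $\varepsilon$ decrease slowly with $N$.

\subsection{Part (iii): Necessity}

Under the assumption on $T$, we have $\delta_{T,N}\to0$. By \eqref{eq:lower}, it remains to prove the following.

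\begin{lemma}\label{lem:gap}
Suppose that $x$ has a density under $\Pi$-almost every task. If $\Pi$ is not moment-determined, then $\liminf_N\Delta_N>0$.
\end{lemma}

\begin{proof}
Let $o_N(P,P')$ be one minus the total variation distance between the laws of $\hM$ under $P$ and $P'$. We first show that $\liminf_No_N(P,P')>0$ if both tasks have covariate densities and $M(P)=M(P')$.

The two tasks have the same vector $\pi$ of marginal class probabilities. Discard the classes of probability zero. The vector $\mathbf n$ of class counts has the same law under both tasks, and $\|\mathbf n-N\pi\|\le2\sqrt N$ with probability at least $3/4$. The statistic $\hM$ is a function of $\mathbf n$ and
\[
Y=\Big(\big(\textstyle\sum_{i:\,y_i=e_k}x_i\big)_k,\ \sum_ix_ix_i^\top\Big),
\]
and $\E Y$ is the same under both tasks.

Given $\mathbf n$, the vector $Y$ is a surjective linear image of the independent class sums $\sum_{i:\,y_i=e_k}(x_i,x_ix_i^\top)$. We regard their second components as elements of the space of symmetric matrices. The polynomial map
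\[
(x_1,\dots,x_{p+1})\mapsto\sum_{i\le p+1}(x_i,x_ix_i^\top)
\]
has an image with nonempty interior. Its differential is therefore onto at some point, and hence almost everywhere. It follows that a class sum of $p+1$ terms has a density.

We use the central limit theorem in total variation \citep{prokhorov,bally}: if square-integrable i.i.d.\ vectors have a partial sum with a density, then their normalized sums converge in total variation to a nonsingular Gaussian law. Uniformly over $\|\mathbf n-N\pi\|\le2\sqrt N$, the conditional law of $(Y-\E Y)/\sqrt N$ under either task is thus within distance $o(1)$ of a Gaussian law. That law has a bounded mean and a fixed nonsingular covariance, which may depend on the task. The overlap of two such Gaussian laws is bounded below. This proves the first claim.

Now let $P'$ be a conditionally independent copy of $P$ given $(M(P),x)$. Put $G_N(\hM,x)=\E[y\mid\hM,x]$. Given $(P,x)$, the law of $\hM$ depends only on $P$. Averaging over the two copies and using $\|u-a\|^2+\|u-a'\|^2\ge\|a-a'\|^2/2$, we get
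\[
\E\|G_N(\hM,x)-\eta_P(x)\|^2\ge\tfrac14\,\E\big[o_N(P,P')\,\|\eta_P(x)-\eta_{P'}(x)\|^2\big].
\]
If $\Pi$ is not moment-determined, then $\eta_P(x)\ne\eta_{P'}(x)$ with positive probability. By Fatou's lemma, the right side has a positive lower limit. The lemma follows because $\|\pz-\eta_P(x)\|_2\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

\textbf{Step 1. Lower bound.}
The tasks $P_\pm$ are $\frac18$-regular: take $u$ uniform on $[\frac14,\frac34]\times\{e_1\}$. Since $\int_0^1g(x)\,dx=\int_0^1xg(x)\,dx=0$, we have $M(P_+)=M(P_-)$. By Lemma~\ref{lem:gap}, the prior $\Pi_1$ has $\Delta_N\ge c_0>0$ for large $N$.

Let $q=\min\{1,N/(T\log^{67}N)\}$. Condition on the set of pretraining episodes drawn from $P_\circ$, and let $T'$ be the number of the others. The contexts from $P_\circ$ are deterministic and are fixed by $\mathbb O$. So the learner is an invariant learner of the remaining $T'$ episodes, which are drawn from $\Pi_1$. We add one episode that it ignores, to cover the case $T'=0$.

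With probability $q$, the test task is $P_+$ or $P_-$. In that case $\pz$ almost surely equals the Bayes predictor for $\Pi_1$. By \eqref{eq:lower} and Jensen's inequality,
\[
R_q(\hp)\ge q\Big(c_0-C\sqrt{\frac{qT+1}N}\,\log^{33}N\Big)\ge\frac{c_0q}2
\]
for all sufficiently large $N$.

\textbf{Step 2. Upper bounds.}
Let $\phi(z)=g(x)$ if $y=e_1$, and $\phi(z)=-g(x)$ if $y=e_2$. On tokens, $\phi$ is a ReLU network of fixed size. Its means under $P_\circ$, $P_+$ and $P_-$ are $1$, $1/6$ and $-1/6$.

Each of the three functions $\eta_P$ is piecewise linear, where we take $\eta_{P_\circ}\equiv e_1$. There is therefore a ReLU network $G$ of fixed size such that, for each of the three tasks,
\[
G(s,x)=\eta_P(x)\qquad\text{whenever }\ \Big|s-\int\phi\,dP\Big|\le\frac1{12}.
\]
By Hoeffding's inequality, the predictor $\mathbf p_n$ of Appendix~\ref{app:erm} satisfies
\[
\E\|\mathbf p_n(\mathbf Z)-\eta_P(x)\|^2\le4e^{-n/288},\qquad\text{uniformly in }q .
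\]
Apply \eqref{eq:oracle}, with $n=N$ for the transformer and $n=\min\{N,\lceil288\log T\rceil\}$ for the MLP. If $T\le e^{N/288}$, the approximation error is at most $4/T$ in both cases. The entropy bounds of Appendix~\ref{app:erm} give the risks $C(\log T)/T$ and $CN\log^2(NT)/T$. Since $R_q\le2$ always, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem[Abbe and Boix-Adser\`a(2022)]{abbe}
E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022.

\bibitem[Abedsoltan et~al.(2024)]{abedsoltan}
A.~Abedsoltan, A.~Radhakrishnan, J.~Wu, and M.~Belkin. Context-scaling versus task-scaling in in-context learning. arXiv:2410.12783, 2024.

\bibitem[Bally and Caramellino(2016)]{bally}
V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2016.

\bibitem[Bos and Schmidt-Hieber(2022)]{bos}
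T.~Bos and J.~Schmidt-Hieber. Convergence rates of deep ReLU networks for multiclass classification. \emph{Electronic Journal of Statistics}, 16, 2022.

\bibitem[Brown et~al.(2020)]{brown}
T.~Brown et~al. Language models are few-shot learners. \emph{NeurIPS}, 2020.

\bibitem[Bubeck and Ganguly(2018)]{bubeck}
S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{International Mathematics Research Notices}, 2018.

\bibitem[Chatterjee(2006)]{chatterjee}
S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Annals of Probability}, 34, 2006.

\bibitem[Ching et~al.(2026)]{ching}
M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood, and R.~J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

\bibitem[Dembo et~al.(2001)]{dembo}
A.~Dembo, A.~Kagan, and L.~A. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7, 2001.

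\bibitem[Diaconis and Freedman(1987)]{diaconis}
P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 23, 1987.

\bibitem[Efron and Stein(1981)]{efron}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9, 1981.

\bibitem[Fu et~al.(2023)]{fu}
H.~Fu, T.~Guo, Y.~Bai, and S.~Mei. What can a single attention layer learn? A study through the random features lens. arXiv:2307.11353, 2023.

\bibitem[Garg et~al.(2022)]{garg}
S.~Garg, D.~Tsipras, P.~Liang, and G.~Valiant. What can transformers learn in-context? A case study of simple function classes. \emph{NeurIPS}, 2022.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Kim et~al.(2024)]{kim}
J.~Kim, T.~Nakamaki, and T.~Suzuki. Transformers are minimax optimal nonparametric in-context learners. \emph{NeurIPS}, 2024.

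\bibitem[Kratsios and Furuya(2025)]{kratsios}
A.~Kratsios and T.~Furuya. Is in-context universality enough? MLPs are also universal in-context. arXiv preprint, 2025.

\bibitem[Li et~al.(2021)]{li}
Z.~Li, Y.~Zhang, and S.~Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.

\bibitem[Liu et~al.(2025)]{liu}
C.~Liu, F.~Tan, C.~Xie, Y.~Zeng, and L.~Zhu. In-context learning as nonparametric conditional probability estimation: risk bounds and optimality. arXiv preprint, August 2025.

\bibitem[Mousavi-Hosseini et~al.(2025)]{mousavi}
A.~Mousavi-Hosseini, C.~Sanford, D.~Wu, and M.~A. Erdogdu. When do transformers outperform feedforward and recurrent networks? A statistical perspective. arXiv:2503.11272, 2025.

\bibitem[Ng(2004)]{ng}
A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.

\bibitem[Prokhorov(1952)]{prokhorov}
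Yu.~V. Prokhorov. A local theorem for densities. \emph{Doklady Akademii Nauk SSSR}, 83, 1952.

\bibitem[Rudelson and Vershynin(2013)]{rudelson}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[Tong and Pehlevan(2025)]{tong}
W.~L. Tong and C.~Pehlevan. MLPs learn in-context on regression and classification tasks. \emph{ICLR}, 2025.

\bibitem[Wakayama and Suzuki(2025)]{wakayama}
T.~Wakayama and T.~Suzuki. In-context learning is provably Bayesian inference: a generalization theory for meta-learning. arXiv:2510.10981, 2025.

\end{thebibliography}

\end{document}
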